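# A short convergence proof for two derivative-free methods for underdetermined nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem of Echebest, Schuverdt and Vignau for the spectral method DF-SAUNE, applied to a continuously differentiable system. The proof rests on two elementary properties of the nonmonotone line search. Under the original hypotheses, it yields the orthogonality condition at every limit point and for every block of variables, where the original theorem covers a special subsequence and one block. The same two properties give the convergence results for the Broyden method DF-QNB when its accuracy parameter is eventually constant. These results assume either a Dennis–Moré type condition, or a line search of memory one together with a bounded level set on which the Jacobian is Lipschitz.

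**Mathematical subject classification:** Primary: 65H10; Secondary: 90C56.

**Key words:** underdetermined systems, nonmonotone line search, spectral residual method, Broyden update, global convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, be continuously differentiable, with Jacobian $J$. The problem is to solve

$$F(x)=0 \tag{1}$$

using values of $F$ only. Echebest, Schuverdt and Vignau [2] proposed two methods for it. DF-SAUNE extends the spectral residual method of La Cruz, Martínez and Raydan [6], and DF-QNB builds on the Broyden method of Li and Fukushima [7]. Both use a line search on $f(x)=\frac12\|F(x)\|^2$ that adds summable tolerances, as in [7], to the max-type rule of Grippo, Lampariello and Lucidi [4].

DF-SAUNE moves along the vectors $E_j^TF(x_k)$, where the matrices $E_j$ select blocks of $m$ variables in turn. Its main convergence result, [2, Theorem 3.1], concerns a special index set $K$, recalled in Remark 2.2. It states that for each limit point $x^*$ of $\{x_k\}_{k\in K}$ there is some $j$ with

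$$\langle J(x^*)^TF(x^*),\,E_j^TF(x^*)\rangle=0. \tag{2}$$

The proof in [2] follows [6]. It estimates the maxima of $f$ over groups of iterations by induction and sums these estimates. It then separates cases according to whether the steplengths tend to zero, applies the Mean Value Theorem to two sequences of rejected steps, and separates cases again according to the sign of the spectral coefficient. A second argument of this kind is made for DF-QNB. The later complexity analyses of Grapiglia and Chorobura [3] and, for underdetermined systems, Taminiau [9] assume a Lipschitz continuous Jacobian, so they do not replace that proof.

In the present paper we pass to the limit first, and obtain two facts.

* Steps vanish along every convergent subsequence. This is read off from a limit of finitely many consecutive iterates.
* If the limiting direction is not orthogonal to the gradient, the line search ends within a fixed number of rounds, so the steps cannot vanish.

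Together they give (2) for **every** limit point and **every** $j$. The argument needs no special index set, no estimates over groups of iterations, no Mean Value Theorem and neither of the case distinctions.

Both facts have antecedents. Working backwards from an iterate that attains the reference value is an idea of [4], where it is carried out by induction on a compact level set. Jia and Wang [5, Proposition 4.1] localize that induction, for proximal gradient methods, by using the boundedness of the steps. Taking the limit first reduces it to the choice of a smallest index. Finding an acceptable step at the limit point and transferring it by continuity is a classical device for Armijo searches; see Polak [8]. Limits of pairs of iterates and directions are used for a related derivative-free search in [1].

Section 2 proves the two facts, and Section 3 deduces the main theorem. Section 4 obtains Theorems 4.2 and 4.5 of [2] from the same facts. Theorem 4.3 of [2] does not depend on the line search and is not treated. Conclusions are in Section 5.

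**Notation.**

* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.
* $g(x)=\nabla f(x)=J(x)^TF(x)$.
* $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$.
* $S$ is an infinite set of indices, and $S+i=\{k+i:k\in S\}$.

## 2 Two properties of the nonmonotone line search

Fix an integer $M\ge1$, constants $0<\gamma<1$ and $0<\tau_{\min}<\tau_{\max}<1$, and numbers $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. Put

$$\bar f_k=\max\{f(x_i):\max\{0,k-M+1\}\le i\le k\}.$$

A step $s$ is *acceptable* at iteration $k$ if

$$f(x_k+s)+\gamma\|s\|^2\le \bar f_k+\eta_k. \tag{3}$$

**Algorithm 1.** *Line search of* [2]. Given $x_k$ and a direction $d_k$, set $\alpha_+=\alpha_-=1$.

*Step 1:* Test $\alpha_+d_k$ and then $-\alpha_-d_k$. As soon as one is acceptable, take it as $s_k$ and return $x_{k+1}=x_k+s_k$.

*Step 2:* Multiply each of $\alpha_+,\alpha_-$ by a factor in $[\tau_{\min},\tau_{\max}]$ and go to Step 1.

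Here $d_k$ always denotes the direction supplied to the search, before any change of sign. Number the executions of Step 1 as rounds $r=0,1,\dots$. In round $r$, both steplengths belong to

$$T_r=[\tau_{\min}^r,\tau_{\max}^r].$$

The search is finite, because $\eta_k>0$ makes all sufficiently short steps acceptable.

In this section $\{x_k\}$ is any infinite sequence produced by Algorithm 1, with arbitrary directions.

**Proposition 2.1.** *The sequence $\{\bar f_k\}$ has a finite limit $f_*$. If $\lim_{k\in S}x_k=x^*$, then $\lim_{k\in S}s_k=0$ and $f(x^*)=f_*$.*

*Proof.* By (3), $\bar f_{k+1}\le\max\{\bar f_k,f(x_{k+1})\}\le\bar f_k+\eta_k$. Hence $\bar f_k+\sum_{i\ge k}\eta_i$ is nonincreasing and nonnegative, and $\bar f_k$ converges to some $f_*$. Since $f\ge0$, (3) then shows that $\{s_k\}$ is bounded.

The tuples $(x_k,\dots,x_{k+M})$, $k\in S$, are therefore bounded. Let $(z_0,\dots,z_M)$ be any of their limit points, so that $z_0=x^*$. Taking limits in the definition of $\bar f_{k+M}$ and in (3) gives

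$$\max_{1\le i\le M}f(z_i)=f_*,\qquad f(z_i)+\gamma\|z_i-z_{i-1}\|^2\le f_*\quad(1\le i\le M).$$

Take the smallest $i\ge1$ with $f(z_i)=f_*$. The inequality gives $z_{i-1}=z_i$, so minimality forces $i=1$. Thus $f(x^*)=f_*$ and $z_1=z_0$. As the limit point was arbitrary, $\lim_{k\in S}s_k=0$. □

**Remark 2.2.** The set used in [2] is $K=\{\nu(q)-1:q\ge1\}$, where $\nu(q)\in\{(q-1)M+1,\dots,qM\}$ satisfies $f(x_{\nu(q)})=\bar f_{qM}$. To see that the steps vanish on this set, the first paragraph of the proof already suffices: for $k=\nu(q)-1$, (3) reads $\gamma\|s_k\|^2\le\bar f_k+\eta_k-\bar f_{qM}\to0$.

**Proposition 2.3.** *If $\lim_{k\in S}x_k=x^*$ and $\lim_{k\in S}d_k=d$, then $\langle g(x^*),d\rangle=0$.*

*Proof.* Suppose not, and choose $\delta\in\{1,-1\}$ with $\delta\langle g(x^*),d\rangle<0$. The function

$$\varphi(t)=f(x^*+\delta td)+\gamma t^2\|d\|^2-f(x^*)$$

satisfies $\varphi(0)=0$ and $\varphi'(0)<0$. We can therefore fix $r$ such that $\varphi<0$ on the compact interval $T_r$.

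Define $\varphi_k$ by the same formula with $(x_k,d_k)$ in place of $(x^*,d)$. Since $f$ is uniformly continuous on bounded sets, $\varphi_k\to\varphi$ uniformly on $T_r$ along $S$. So $\varphi_k<0$ on $T_r$ for all large $k\in S$.

For these $k$, every step $\delta td_k$ with $t\in T_r$ is acceptable, because $f(x_k)\le\bar f_k$. The search thus ends in round $r$ at the latest, and

$$\|s_k\|\ge\tau_{\min}^r\|d_k\|.$$

Proposition 2.1 now gives $d=0$, a contradiction. □

## 3 The spectral method (DF-SAUNE)

Let $L_m=\lceil n/m\rceil$. For $j=0,\dots,L_m-1$, let $E_j\in\mathbb R^{m\times n}$ have as rows the canonical vectors $e_{jm+1},\dots,e_{jm+m}$, with subscripts read cyclically modulo $n$. With a single iteration counter, the method is as follows.

**Algorithm 2.** *DF-SAUNE* [2, Algorithm 3]. Given $x_0$, $\sigma_0=1$, $0<\sigma_{\min}<\sigma_{\max}<\infty$ and $0\le\epsilon<1$, repeat for $k=0,1,\dots$

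*Step 1:* Stop if $\|F(x_k)\|\le\epsilon\max\{1,\|F(x_0)\|\}$.

*Step 2:* With $j=k\bmod L_m$, set $d_k=-\sigma_kE_j^TF(x_k)$ and obtain $x_{k+1}$ from Algorithm 1.

*Step 3:* Choose $\sigma_{k+1}$ with $|\sigma_{k+1}|\in[\sigma_{\min},\sigma_{\max}]$, taking $\|E_js_k\|^2/\langle y_k,E_js_k\rangle$ whenever this value qualifies.

The next theorem contains [2, Theorem 3.1].

**Theorem 3.1.** *Let Algorithm 2 generate an infinite sequence $\{x_k\}$. Then every limit point $x^*$ of $\{x_k\}$ satisfies*

$$\langle J(x^*)^TF(x^*),\,E_j^TF(x^*)\rangle=0\qquad\text{for all } j=0,\dots,L_m-1.$$

*Proof.* Fix $j$, and let $x_k\to x^*$ along $S$. By Proposition 2.1, $x_k\to x^*$ also along $S+1$, hence along $S+2$, and so on. One of the sets $S,\dots,S+L_m-1$ contains infinitely many $k\equiv j\pmod{L_m}$. Among these indices, take a subsequence on which $\sigma_k$ converges, say to $\sigma$. Then $\sigma\ne0$ and $d_k\to-\sigma E_j^TF(x^*)$ on that subsequence. Proposition 2.3 gives the result. □

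Consequently, the hypothesis that [2, Corollary 3.3] imposes on all blocks is needed for only one.

**Corollary 3.2.** *Let $x^*$ be as in Theorem 3.1. If there is a $j$ such that $\langle J(x^*)E_j^Tv,v\rangle\neq0$ for all nonzero $v\in\mathbb R^m$, then $F(x^*)=0$.*

*Proof.* By Theorem 3.1, this inner product vanishes at $v=F(x^*)$. □

**Remark 3.3.** The proof of Theorem 3.1 uses only the continuity of $F$ and its differentiability at the point $x^*$.

## 4 The Quasi-Newton method with the Broyden update (DF-QNB)

DF-QNB [2, Algorithm 4] starts from $x_0$, $B_0\in\mathbb R^{m\times n}$, $\theta_0\in[0,1)$ and $\Delta>0$, and has the same stopping test as Algorithm 2. At iteration $k$ it solves $B_kd=-F(x_k)$, exactly or in the least squares sense, in search of a direction with

$$\|B_kd_k+F(x_k)\|\le\theta_k\|F(x_k)\|,\qquad\|d_k\|\le\Delta. \tag{4}$$

If it finds one, it obtains $x_{k+1}$ from Algorithm 1, keeps $\theta_{k+1}=\theta_k$ and sets

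$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}. \tag{5}$$

Otherwise it sets $d_k=0$, $x_{k+1}=x_k$ and $\theta_{k+1}=(1+\theta_k)/2>\theta_k$. Algorithm 1 also returns $x_{k+1}=x_k$ when $d_k=0$, so Section 2 applies to the whole sequence.

The next theorem contains [2, Theorem 4.2].

**Theorem 4.1.** *Let DF-QNB generate an infinite sequence with $\theta_k=\bar\theta<1$ for all $k\ge k_0$. If $\lim_{k\in S}x_k=x^*$ and*

$$\lim_{k\in S}\langle(B_k-J(x_k))d_k,F(x_k)\rangle=0, \tag{6}$$

*then $F(x^*)=0$. In particular, if (6) holds with $S=\mathbb N$, every limit point of $\{x_k\}$ solves (1).*

*Proof.* For $k\ge k_0$ the parameter $\theta_k$ is not increased, so (4) holds. By the Cauchy–Schwarz inequality, $\langle B_kd_k+F(x_k),F(x_k)\rangle\le\bar\theta\|F(x_k)\|^2$, that is,

$$(1-\bar\theta)\|F(x_k)\|^2\le-\langle(B_k-J(x_k))d_k,F(x_k)\rangle-\langle g(x_k),d_k\rangle.$$

Pass to a subsequence of $S$ on which $d_k$ converges. The right-hand side tends to zero by (6) and Proposition 2.3, so $F(x^*)=0$. □

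### 4.1 The case $M=1$

For $M=1$, [2, Theorem 4.5] dispenses with (6) by invoking [7, Lemma 2.6]. We give a direct proof. It starts from the classical Frobenius norm estimate for the Broyden update, as in [7], and divides by $k$ so that the estimate telescopes.

**Theorem 4.2.** *Let DF-QNB with $M=1$ generate an infinite sequence with $\theta_k=\bar\theta<1$ for all $k\ge k_0$. Suppose that $\Omega=\{x:f(x)\le f(x_0)+\eta\}$ is bounded and that $J$ is Lipschitz continuous on $\Omega$. Then $\{x_k\}$ has limit points, and all of them solve (1).*

*Proof.* Summing (3) gives

$$f(x_k)+\gamma\sum_{i<k}\|s_i\|^2\le f(x_0)+\eta,$$

so $x_k\in\Omega$ and $\sum_k\|s_k\|^2<\infty$. Since the method does not stop, $F(x_k)\neq0$. For $k\ge k_0$, (4) then gives $d_k\ne0$, and so $s_k\ne0$. The iterates with $k>k_0$ thus lie in the compact set $\{x:f(x)\le f(x_0)+\eta-\gamma\|s_{k_0}\|^2\}$, which is contained in the interior of $\Omega$. As $s_k\to0$, the segment $[x_k,x_{k+1}]$ lies in $\Omega$ for all large $k>k_0$. Only such $k$ are considered below.

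Put $D_k=B_k-J(x_k)$, $u_k=s_k/\|s_k\|$ and $\rho_k=\|D_ku_k\|$. By (5),

$$D_{k+1}=D_k(I-u_ku_k^T)+R_k,\qquad R_k=\frac{(y_k-J(x_k)s_k)u_k^T}{\|s_k\|}+J(x_k)-J(x_{k+1}).$$

The Lipschitz condition gives $\|R_k\|_F\le C\|s_k\|$ for a constant $C$, and orthogonality gives $\|D_k(I-u_ku_k^T)\|_F^2=\|D_k\|_F^2-\rho_k^2$. Using the Cauchy–Schwarz inequality in the form $(a+b)^2/(k+1)\le a^2/k+b^2$, we obtain

$$\frac{\|D_{k+1}\|_F^2}{k+1}\le\frac{\|D_k\|_F^2}{k}-\frac{\rho_k^2}{k}+C^2\|s_k\|^2.$$

Summation yields $\sum_k\rho_k^2/k<\infty$, so $\rho_k\to0$ along some $S$. Since $\Omega$ is compact, we may also assume that $x_k\to x^*$ along $S$.

The vectors $d_k$ and $u_k$ are parallel, so $|\langle D_kd_k,F(x_k)\rangle|\le\rho_k\Delta\|F(x_k)\|$, and (6) holds. Theorem 4.1 gives $F(x^*)=0$. By Proposition 2.1, $f$ takes the same value at all limit points, so all of them solve (1). □

## 5 Conclusions

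The convergence theorem for DF-SAUNE follows from two properties of its line search: steps vanish along convergent subsequences, and a nonzero limiting slope bounds the number of backtracking rounds. For continuously differentiable $F$, they give the orthogonality condition at all limit points and for all blocks, without assuming bounded iterates or a Lipschitz Jacobian.

Neither property depends on how the directions are computed. For this reason Theorems 4.2 and 4.5 of [2] also follow, under their original hypotheses, without a second analysis of the line search.

## References

[1] M.A. Diniz-Ehrhardt, J.M. Martínez and M. Raydan, *A derivative-free nonmonotone line-search technique for unconstrained optimization*. J. Comput. Appl. Math., **219** (2008), 383–397.

[2] N. Echebest, M.L. Schuverdt and R.P. Vignau, *Two derivative-free methods for solving underdetermined nonlinear systems of equations*. Comput. Appl. Math., **30** (2011), 217–245.

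[3] G.N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*. Comput. Appl. Math., **40** (2021), article 259.

[4] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*. SIAM J. Numer. Anal., **23** (1986), 707–716.

[5] X. Jia and K. Wang, *Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property*. Preprint, arXiv:2612.50481 (2027).

[6] W. La Cruz, J.M. Martínez and M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*. Math. Comp., **75** (2006), 1429–1448.

[7] D.H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*. Optim. Methods Softw., **13** (2000), 181–201.

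[8] E. Polak, *Computational Methods in Optimization: A Unified Approach*. Academic Press, New York (1971).

[9] T. Taminiau, *Derivative-free method for solving underdetermined systems of nonlinear equations*. Master's thesis, École polytechnique de Louvain (2023).
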